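\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{(\mathcal{P}_N)}
\newcommand{\Pin}{(\mathcal{P}_\infty)}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}

\title{Variance Optimization for Mean-Field Dynamics:\\
A Short Proof of the Bonnet--Rossi Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bonnet and Rossi. A population on the real line, initially uniform on $[-1,1]$, is steered up to time $T$ by a velocity field bounded by $1$. The cost is its kinetic energy minus $1/(2\lambda)$ times its final variance. Controls are Lipschitz in space, with a constant that is bounded, or just integrable, in time. If $\lambda>T$ or $\lambda<0$, there is a uniformly Lipschitz minimizer, which interpolates the optimal controls of the corresponding $N$-agent problems. If $0<\lambda\le T$, there is no minimizer.

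Along trajectories, the discrete and mean-field costs are given by the same quadratic expression. Expanding it and applying the Cauchy--Schwarz inequality settles both regimes. The proof needs no maximum principle, no Wasserstein estimate and no passage to the limit in $N$.
\end{abstract}

\noindent\emph{Keywords:} Mean-Field Optimal Control, Continuity Equation, Regularity of Minimizers.

\section{Introduction}

A large system of identical agents can be described by listing their positions, or by the probability measure $\mu(t)$ that records how they are distributed. In the second description, called \emph{mean-field}, a control is a velocity field and $\mu(\cdot)$ obeys a continuity equation. The classical well-posedness theory of this equation asks for fields that are Lipschitz in space \citep[Section 8.1]{AGS}. One would therefore like to know when an optimal control can be found in this class.

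\citet{BRlip} gave a general sufficient condition, based on a coercivity estimate for finite-dimensional approximations. Optimality conditions that require no spatial regularity were later obtained by \citet{ADS}. Both works use the maximization of the variance as a test case. This example, together with the minimization of the variance, is the subject of \citet{BRvar}, whose main theorem we reprove here.

Fix $T>0$ and $\lambda\neq0$. For a probability measure $\mu$ on $\R$, write $\Var_\mu(f):=\int f^2\dd\mu-(\int f\dd\mu)^2$ and $\Var(\mu):=\Var_\mu(\mathrm{id})$. The problem with $N\ge2$ agents reads as follows.

\begin{framed}
\noindent$\Pn$\quad Over measurable $\boldsymbol u=(u_1,\dots,u_N):[0,T]\to[-1,1]^N$, minimize
\[
\Cost_N(\boldsymbol u):=\frac1{2N}\sum_{i=1}^N\int_0^T u_i(t)^2\dd t
-\frac1{2\lambda}\Var\Big(\frac1N\sum_{i=1}^N\delta_{x_i(T)}\Big),
\]
where $\dot x_i=u_i$ and $x_i(0)=x_i^0:=\frac{2i-N-1}{N-1}$.
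\end{framed}

Call a field $u:[0,T]\times\R\to[-1,1]$ \emph{admissible} if it is measurable in time and Lipschitz in space, with $\int_0^T\Lip(u(t,\cdot))\dd t<\infty$. One may instead require a Lipschitz constant independent of $t$, as in the proof of \citet{BRvar}. Every field constructed in our proof has this property, so the argument covers both conventions.

\begin{framed}
\noindent$\Pin$\quad Over admissible fields $u$, minimize
\[
\Cost_\infty(u):=\frac12\int_0^T\!\!\int_\R u(t,y)^2\dd\mu(t)(y)\dd t-\frac1{2\lambda}\Var(\mu(T)),
\]
where $\mu^0$ is the uniform probability measure on $[-1,1]$ and
\begin{equation}\label{e-PDE}
\partial_t\mu(t)+\partial_y\big(u(t,\cdot)\mu(t)\big)=0,\qquad \mu(0)=\mu^0 .
\end{equation}
\end{framed}

Let $\pi(z):=\max\{-1,\min\{1,z\}\}$ be the projection onto $[-1,1]$. The following is Theorem 1 of \citet{BRvar}, with the minimizer and the constants written out.

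\begin{thm}[Main result]\label{t-main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\lambda>T$ or $\lambda<0$, and set $L:=1/\min\{|\lambda-T|,|\lambda|\}$. The field
\[
u^*(t,y):=\pi\Big(\frac{y}{\lambda-T+t}\Big)
\]
is $L$-Lipschitz in space and minimizes $\Pin$. For every $N\ge2$, problem $\Pn$ has a constant minimizer $(u_i^*)$, which is its only minimizer up to a null set of times. With $(x_i^*)$ the associated trajectories,
\begin{equation}\label{e-conv}
|u_i^*(t)-u^*(t,x)|\le L\,|x_i^*(t)-x|
\qquad\text{for all } i,\ t\in[0,T],\ x\in\R .
\end{equation}
In particular, $|x_i^*(t)-x|\to0$ implies $|u_i^*(t)-u^*(t,x)|\to0$.
\item[(b)] Suppose that $\lambda\in(0,T]$. Then no admissible field minimizes $\Pin$.
\end{enumerate}
\end{thm}

The original proof, which is the only one of the full statement that we know of, starts from an existence theorem and the Pontryagin Maximum Principle for $\Pn$, with $N$ even. It solves the resulting fixed-point equation in four cases, and reaches $\Pin$ by a Wasserstein stability estimate and a convergence lemma for the costs. Part (b) is sketched there, by studying the discrete optimality gap of a Lipschitz field as $N\to\infty$.

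Our proof dispenses with all these steps. We write the cost as a quadratic function of the velocities of the agents, and compare an arbitrary control directly with an explicit candidate. A single lower bound on the quadratic part, \eqref{e-coercive} below, serves in both regimes. When its constant is positive, it gives convexity. When it is not, it shows that the quadratic part is minimized by the velocity $\sign(x)$, which also minimizes the linear part. Apart from the Cauchy--Schwarz inequality and dominated convergence, we use only the method of characteristics, on which the original proof also relies.

Several ingredients come from earlier work. The candidate controls and the formula for $u^*$ are those of \citet{BRvar}. For $\lambda>0$, the bound \eqref{e-coercive} corresponds to the coercivity computation in \citet[Section 6]{BRlip}, where the threshold $\lambda>T$ already appears. Labelling the agents by a fixed probability space is the Lagrangian formulation studied by \citet{CLOS}; we do not need their equivalence theorems. Verifying optimality for a convex quadratic cost by a variational inequality is classical, see \citet[Chapter I]{Lions}, or \citet[Proposition 3.3]{LLLL} for a recent mean-field instance. Finally, the obstruction in (b) is that a Lipschitz flow cannot tear an interval apart, a fact used for controllability by \citet{DMR}.

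Section \ref{s-PDE} puts the two costs in a common form. We minimize this form in Section \ref{s-Pn}, and prove Theorem \ref{t-main} in Section \ref{s-proof}. Section \ref{s-conclusion} contains closing comments.

\section{Transport equations and open-loop costs}\label{s-PDE}

By a solution of \eqref{e-PDE} we mean a weakly continuous curve of probability measures that satisfies the equation in the sense of distributions. We use the following standard result, see \citet[Section 8.1]{AGS}.

\begin{thm}[Method of characteristics]\label{t-char}
Let $u$ be admissible. For each $x\in\R$, the equation
\[
\Phi^u_t(x)=x+\int_0^t u(s,\Phi^u_s(x))\dd s,\qquad t\in[0,T],
\]
has a unique solution, and $(t,x)\mapsto\Phi_t^u(x)$ is continuous. Equation \eqref{e-PDE} has a unique solution, and $\mu(t)$ is the image of $\mu^0$ under $\Phi_t^u$.
\end{thm}

From now on, $\nu$ is a probability measure on $[-1,1]$ that is invariant under $x\mapsto-x$. The two cases of interest are $\nu=\mu^0$ and $\nu=\mu_N^0:=\frac1N\sum_i\delta_{x_i^0}$. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and norm of $L^2([0,T]\times[-1,1],\mathrm{d}t\otimes\nu)$. Functions of $x$ alone, including $x$ itself, are regarded as constant in time.

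\begin{Def}
An \emph{open-loop control} is a measurable map $V:[0,T]\times[-1,1]\to[-1,1]$. Its cost is
\[
J_\nu(V):=\frac12\|V\|^2-\frac1{2\lambda}\Var_\nu\Big(x+\int_0^TV(t,x)\dd t\Big).
\]
\end{Def}

Here $V(t,x)$ is the velocity at time $t$ of the agent that started at $x$. Since the points $x_i^0$ are distinct, $\Pn$ is exactly the minimization of $J_{\mu_N^0}$, with $u_i(t)=V(t,x_i^0)$. For an admissible field $u$, Theorem \ref{t-char} gives
\begin{equation}\label{e-lift}
\Cost_\infty(u)=J_{\mu^0}(V^u),\qquad\text{where}\quad V^u(t,x):=u(t,\Phi_t^u(x)).
\end{equation}
The map $V^u$ is measurable in $t$ and \emph{continuous in $x$}, hence jointly measurable.

\section{Solutions of $\Pn$ and of its open-loop analogue}\label{s-Pn}

We now minimize $J_\nu$. As $\int x\dd\nu=0$, expanding the variance gives
\begin{equation}\label{e-J}
J_\nu(V)=J_\nu(0)-\frac1\lambda\langle x,V\rangle+\frac12Q(V),
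\qquad Q(V):=\|V\|^2-\frac1\lambda\Var_\nu\Big(\int_0^TV\dd t\Big).
\end{equation}
For any bounded measurable $W$, the Cauchy--Schwarz inequality in time yields
\[
0\le\Var_\nu\Big(\int_0^TW\dd t\Big)\le\int\Big(\int_0^TW\dd t\Big)^2\dd\nu\le T\|W\|^2 .
\]
Using the lower bound if $\lambda<0$ and the upper bound if $\lambda>0$, we obtain
\begin{equation}\label{e-coercive}
Q(W)\ge\kappa\|W\|^2,\qquad \kappa:=\min\Big\{1,\,1-\frac T\lambda\Big\}.
\end{equation}
Finally, if $v=v(x)$ is bounded, measurable and odd, then $\int_0^Tv\dd t=Tv$ has zero mean, so that
\begin{equation}\label{e-odd}
Q(v+W)=\Big(1-\frac T\lambda\Big)\big(\|v\|^2+2\langle v,W\rangle\big)+Q(W).
\end{equation}

\subsection{The case $\lambda>T$ or $\lambda<0$}

Set $a:=\lambda-T$ and $v_a(x):=\pi(x/a)$, which is odd. In this case $a/\lambda=1-T/\lambda>0$ and $\kappa>0$. Note that
\[
(\pi(z)-z)(r-\pi(z))\ge0\qquad\text{for } z\in\R,\ r\in[-1,1].
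\]
Indeed, the first factor vanishes if $|z|\le1$, both factors are nonpositive if $z>1$, and both are nonnegative if $z<-1$. For any open-loop control $V$, we apply \eqref{e-J}--\eqref{e-odd} with $v=v_a$ and $W=V-v_a$ to get
\begin{equation}\label{e-convex}
J_\nu(V)-J_\nu(v_a)
=\frac a\lambda\Big\langle v_a-\frac xa,\,V-v_a\Big\rangle+\frac12Q(V-v_a)
\ge\frac\kappa2\|V-v_a\|^2 .
\end{equation}
Hence $v_a$ is the unique minimizer of $J_\nu$, up to null sets. In particular, for every $N\ge2$, the unique minimizer of $\Pn$ is
\begin{equation}\label{e-discrete}
u_i^*(t)=\pi(x_i^0/a),\qquad\text{with}\quad x_i^*(t)=x_i^0+t\,\pi(x_i^0/a).
\end{equation}

\subsection{The case $\lambda\in(0,T]$}

Assume here that $\nu(\{0\})=0$, which holds for $\nu=\mu^0$, and set $\sigma(x):=\sign(x)$. Now $\kappa=1-T/\lambda\le0$, and every open-loop control satisfies $\|V\|^2\le T=\|\sigma\|^2$. By \eqref{e-coercive}, and by \eqref{e-odd} with $v=\sigma$ and $W=0$,
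\[
Q(V)\ge\kappa\|V\|^2\ge\kappa\|\sigma\|^2=Q(\sigma).
\]
Inserting this into \eqref{e-J} and using $|V|\le1$, we find
\begin{equation}\label{e-concave}
J_\nu(V)-J_\nu(\sigma)\ge\frac1\lambda\langle x,\sigma-V\rangle
=\frac1\lambda\int_0^T\!\!\int|x|\,|\sigma(x)-V(t,x)|\dd\nu(x)\dd t .
\end{equation}

\section{Solution of $\Pin$}\label{s-proof}

It remains to produce the relevant open-loop controls from admissible fields. One family of fields gives both the minimizer in (a) and a minimizing sequence in (b).

\begin{lem}\label{l-lines}
Let $b\in\R\setminus[-T,0]$. The field $w_b(t,y):=\pi\big(y/(b+t)\big)$ is admissible, with Lipschitz constant at most $1/\min\{|b|,|b+T|\}$. With $v_b(x):=\pi(x/b)$, it satisfies
\begin{equation}\label{e-lines}
w_b\big(t,x+t\,v_b(x)\big)=v_b(x)\qquad\text{for all } t\in[0,T],\ x\in\R,
\end{equation}
and $\Cost_\infty(w_b)=J_{\mu^0}(v_b)$.
\end{lem}

\begin{proof}
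For $t\in[0,T]$, the number $b+t$ has the sign of $b$, and $|b+t|\ge\min\{|b|,|b+T|\}>0$. This gives the Lipschitz bound. With $z:=x/b$, we have
\[
\frac{x+t\,\pi(z)}{b+t}=\pi(z)+\frac b{b+t}\big(z-\pi(z)\big).
\]
Since $b/(b+t)>0$, the right-hand side equals $z$ if $|z|\le1$, exceeds $1$ if $z>1$, and is below $-1$ if $z<-1$. Its projection is therefore $\pi(z)$, which is \eqref{e-lines}. Thus $\Phi_t^{w_b}(x)=x+t\,v_b(x)$ and $V^{w_b}=v_b$, and \eqref{e-lift} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
(a) The hypothesis on $\lambda$ says that $a=\lambda-T\notin[-T,0]$. By Lemma \ref{l-lines}, the field $u^*=w_a$ is admissible and $L$-Lipschitz. For every admissible $u$, we get from \eqref{e-lift} and \eqref{e-convex} that
\[
\Cost_\infty(u)=J_{\mu^0}(V^u)\ge J_{\mu^0}(v_a)=\Cost_\infty(u^*).
\]
So $u^*$ is optimal. The unique minimizer of $\Pn$ is \eqref{e-discrete}, and \eqref{e-lines} at $x=x_i^0$ reads $u_i^*(t)=u^*(t,x_i^*(t))$. The Lipschitz bound on $u^*$ now gives \eqref{e-conv}.

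(b) Let $u$ be admissible. For each $t$, the continuous function $V^u(t,\cdot)$ cannot agree almost everywhere on $[-1,1]$ with $\sigma$, which jumps at $0$. The inner integral in \eqref{e-concave}, with $\nu=\mu^0$ and $V=V^u$, is thus positive for each $t$. By \eqref{e-lift},
\[
\Cost_\infty(u)>J_{\mu^0}(\sigma).
\]
On the other hand, $v_b\to\sigma$ pointwise as $b\downarrow0$, and $|v_b|\le1$. Lemma \ref{l-lines} and dominated convergence give
\[
\Cost_\infty(w_b)=J_{\mu^0}(v_b)\longrightarrow J_{\mu^0}(\sigma)\qquad\text{as } b\downarrow0 .
\]
Hence the infimum of $\Pin$ equals $J_{\mu^0}(\sigma)$, and no admissible field attains it.
\end{proof}

\begin{rmk}
Part (b) needs some restriction on how the Lipschitz constant depends on time. The field $\pi(y/t)$ is $(1/t)$-Lipschitz for each $t>0$, and the lines $t\mapsto x+t\sigma(x)$ are integral curves of it. Transporting $\mu^0$ along these lines gives a solution of \eqref{e-PDE} whose cost is exactly
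$J_{\mu^0}(\sigma)=\frac T2-\frac1{2\lambda}\big(\frac13+T+T^2\big)$.
\end{rmk}

\section{Conclusions}\label{s-conclusion}

The dichotomy of Bonnet and Rossi can be read off the optimal velocity as a function of the initial position. For $\lambda>T$ or $\lambda<0$, this function is $\pi(x/(\lambda-T))$, for finitely many agents and for the continuum alike, and it comes from a Lipschitz field. For $\lambda\in(0,T]$ and the uniform initial measure, it is $\sign(x)$, which admissible fields approximate but never realize. The argument relies on the symmetry of the initial data and on the cost being quadratic in the velocities, so it does not replace the general regularity theory of \citet{BRlip}.

\end{document}
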